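# A Derivative-Free Proof of the Temperature Principle for OCS-Reconfigurable Interconnects

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshizawa selects the wiring of an optically switched AI cluster by minimising a free energy: the iteration cost plus a Kullback–Leibler (KL) penalty weighted by a temperature. The resulting design principle asserts well-posedness, monotone dependence on the temperature, quantitative limits at both ends, and a Jeffreys-divergence bound on the gain of adaptation.

We prove the whole principle, with its original constants, without taking a derivative. The argument rests on one observation: subtracting a suitable KL divergence from the objective leaves a convex minorant that touches it at a prescribed point of a segment. Positivity and uniqueness of the optimum then come out as consequences, and no separate Pythagorean theorem is needed. The proof applies to every continuous convex cost, including the unsmoothed critical-path length.

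## 1 Introduction

### 1.1 Static and Adaptive Wirings

Optical circuit switches (OCS) allow the links of a training cluster to follow its traffic. In the framework of Yoshizawa [13], a wiring is a probability vector $w$ in a polytope $\mathcal W$, its cost is $U(w)$, and a static reference fabric is represented by a prior $q$. The design at inverse temperature $\beta>0$ (written $\beta_1$ there) minimises

$$F_\beta(w)=U(w)+\beta^{-1}D(w\|q),$$

where $D$ is the KL divergence.

That paper labels no single result as its main theorem. We take as such its first principal contribution, the temperature-controlled design principle [13, Theorems 4.2–4.4], together with the accompanying statements on symmetry [13, Propositions 4.5 and 4.7].

### 1.2 The First-Order Approach and Its Overhead

The only earlier proof of the principle known to us is the original one. It uses first-order optimality conditions, which involve $\log w$. It must therefore begin by excluding zero coordinates, through an infinite-slope argument. It then combines an optimality condition with a three-point identity twice, once for the KL projection of the prior and once for the free energy. Separate comparisons give monotonicity, the high-temperature bound and the Jeffreys bound.

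The central growth inequality is well known in other settings. It is the three-point property of Bregman proximal methods [4, Lemma 3.2], and the lower half of the "entropy sandwich" [11, Proposition 1], [5, Lemma 3.4]. Those proofs also pass through an optimality condition.

### 1.3 Contributions and Their Relation to Earlier Work

**(I) One lemma with no preliminaries (Section 2).** A one-line comparison on a segment gives the growth inequality, whether or not the minimiser lies on the boundary. Positivity and uniqueness are read off afterwards.

**(II) One inequality for two temperatures (Section 4).** After rescaling, the static wiring is simply the optimum at $\beta=0$. Adding two instances of the lemma then gives monotonicity, the high-temperature bound and the Jeffreys bound together. The last of these extends to any pair of temperatures.

The ingredients have precedents. For zero cost, the lemma is Csiszár's Pythagorean inequality [7]. The closest earlier technique is the treatment of that case by mixtures and the compensation identity, associated with Topsøe [12] and with Csiszár and Matúš [8]. That identity expresses the same fact as our formula (3): the difference of two KL divergences is linear in their common first argument. Comparing a minimiser with a point that slides towards it is also standard for gradient flows [1, Chapter 4]. Adding two optimality inequalities is the usual monotonicity argument, used without remainder terms in [13, Theorem 4.3(i)]. In a similar spirit, Dymetman [9] develops exponential families from a single KL identity.

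What we add is the minorant form of the argument, which carries an arbitrary convex cost at no extra effort, and the resulting short proof of the entire principle. That proof is complete by the end of Section 4 and invokes none of the cited results. Section 5 reuses the lemma for the algorithm of [13].

## 2 Background

### 2.1 Divergence on the Simplex

Let $\Delta$ be the set of probability vectors on a finite set $E$. A vector is *positive* if all its coordinates are. For $x,y\in\Delta$ put

$$D(x\|y)=\sum_{e:\,x_e>0}x_e\log\frac{x_e}{y_e},$$

with value $+\infty$ if $y_e=0<x_e$ for some $e$. The bound $\log u\le u-1$ at $u=\sqrt{y_e/x_e}$ gives $x_e\log(x_e/y_e)\ge 2x_e-2\sqrt{x_ey_e}$. Summing,

$$D(x\|y)\ \ge\ \sum_e\bigl(\sqrt{x_e}-\sqrt{y_e}\bigr)^2. \tag{1}$$

In particular $D(x\|y)\ge0$, with equality only for $x=y$.

Throughout, $q\in\Delta$ is positive and $K(x)=D(x\|q)$. The function $K$ is finite and continuous on $\Delta$.

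### 2.2 Comparison on a Segment

**Lemma 2.1 (Growth).** *Let $\mathcal C\subseteq\Delta$ be nonempty, closed and convex, and let $f:\mathcal C\to\mathbb R$ be continuous and convex. Then $\Phi=f+K$ has a unique minimiser $w$ on $\mathcal C$, and*

$$D(x\|w)\le\Phi(x)-\Phi(w)\qquad(x\in\mathcal C). \tag{2}$$

*If $\mathcal C$ contains a positive vector, then $w$ is positive.*

*Proof.* By compactness there is a minimiser $w$. Fix $x\in\mathcal C$ and $0<t<1$, and let $z=(1-t)w+tx$. Every point $y$ of the segment $[w,x]$ vanishes wherever $z$ does. On this segment, therefore,

$$\Psi(y):=\Phi(y)-D(y\|z)=f(y)+\sum_{e:\,z_e>0}y_e\log\frac{z_e}{q_e} \tag{3}$$

is finite and convex. Hence

$$\Psi(w)\ \le\ \Phi(w)\ \le\ \Phi(z)\ =\ \Psi(z)\ \le\ (1-t)\Psi(w)+t\Psi(x). \tag{4}$$

The average on the right is at least $\Phi(w)$, while $\Psi(w)$ is at most $\Phi(w)$. So $\Psi(x)\ge\Phi(w)$, that is,

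$$D(x\|z)\le\Phi(x)-\Phi(w).$$

As $t\downarrow0$, the left side tends term by term to $D(x\|w)\in[0,\infty]$. This proves (2).

If $x$ is also a minimiser, (2) gives $D(x\|w)=0$, so $x=w$. If $x$ is positive, the finiteness of $D(x\|w)$ forces $w$ to be positive. ∎

## 3 Model: Wirings and DAG Cost

We recall the model of [13]. The set $E$ consists of candidate pairs of pods, with pod–pair incidence matrix $A$. Given $r$ ports per pod and a budget of $\mu$ circuits, the feasible wirings form the polytope

$$\mathcal W=\{w\in\Delta: Aw\le(r/\mu)\mathbf 1\},$$

which is assumed to contain a positive vector.

A communication phase $s$ sends volumes $d_{s,e}>0$ over a nonempty set $E_s$ of pairs. Its duration is the maximum of the transfer times

$$\frac{d_{s,e}}{b_0+Bw_e}\qquad(e\in E_s),$$

where $b_0,B>0$. An iteration is a finite directed acyclic graph (DAG) whose nodes are such phases or computations of constant duration. The iteration time $J(w)$ is the maximum total duration of a source-to-sink path.

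The smoothed cost $J_\tau$ replaces the maximum within phase $s$ by $\mathrm{LSE}_{\tau_s}$ and the maximum over paths by $\mathrm{LSE}_\tau$. Here $\tau,\tau_s>0$ and $\mathrm{LSE}_\tau(a)=\tau\log\sum_i e^{a_i/\tau}$. The cost used in [13] is $U=J_\tau$.

**Lemma 3.1 (Convexity).** *Both $J$ and $J_\tau$ are continuous and convex on $\Delta$.*

*Proof.* The transfer times are continuous and convex. These properties are preserved by composition with continuous, convex, coordinatewise nondecreasing functions. Sums and maxima are such functions. So is $\mathrm{LSE}_\tau$, whose convexity is Hölder's inequality:

$$\sum_i e^{((1-t)a_i+tb_i)/\tau}\le\Bigl(\sum_i e^{a_i/\tau}\Bigr)^{1-t}\Bigl(\sum_i e^{b_i/\tau}\Bigr)^{t}.\qquad∎$$

## 4 The Temperature Principle

In this section $\mathcal W\subseteq\Delta$ is any closed convex set containing a positive vector, and $U:\mathcal W\to\mathbb R$ is any continuous convex function. By Lemma 3.1 this covers the model above. Write $U_{\min}=\min_{\mathcal W}U$.

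**Definition 4.1 (Rescaled free energy).** For $\beta\ge0$ let $\Phi_\beta=\beta U+K$.

For $\beta>0$ we have $\Phi_\beta=\beta F_\beta$, so the two functions have the same minimisers. The minimiser of $\Phi_0$ is, by definition, the static wiring $q_{\mathcal W}$: the KL projection of $q$ onto $\mathcal W$.

**Theorem 4.2 (Temperature principle).**

**(i)** *(Well-posedness) For every $\beta\ge0$, $\Phi_\beta$ has a unique minimiser $w_\beta$ on $\mathcal W$. It is positive, and*

$$D(x\|w_\beta)\le\beta\bigl(U(x)-U(w_\beta)\bigr)+K(x)-K(w_\beta)\qquad(x\in\mathcal W). \tag{5}$$

*For $\beta>0$ this says that $F_\beta(x)\ge F_\beta(w_\beta)+\beta^{-1}D(x\|w_\beta)$.*

**(ii)** *(Gain of adaptation) For $0\le\alpha<\beta$,*

$$D(w_\alpha\|w_\beta)+D(w_\beta\|w_\alpha)\le(\beta-\alpha)\bigl(U(w_\alpha)-U(w_\beta)\bigr). \tag{6}$$

*In particular, for $\alpha=0$,*

$$U(q_{\mathcal W})-U(w_\beta)\ge\beta^{-1}\bigl(D(w_\beta\|q_{\mathcal W})+D(q_{\mathcal W}\|w_\beta)\bigr).$$

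**(iii)** *(Monotonicity) As $\beta$ increases, $U(w_\beta)$ does not increase and $K(w_\beta)$ does not decrease.*

**(iv)** *(High temperature) We have $D(w_\beta\|q_{\mathcal W})\le\beta\bigl(U(q_{\mathcal W})-U_{\min}\bigr)$, and $w_\beta\to q_{\mathcal W}$ as $\beta\to0$.*

**(v)** *(Low temperature) $K$ has a unique minimiser $w^\circ$ on $\arg\min_{\mathcal W}U$. For $\beta>0$,*

$$0\le U(w_\beta)-U_{\min}\le\beta^{-1}K(w^\circ),\qquad K(w_\beta)\le K(w^\circ),$$

*and $w_\beta\to w^\circ$ as $\beta\to\infty$.*

*Proof.* Part (i) is Lemma 2.1 with $f=\beta U$.

For $0\le\alpha<\beta$, put $u=U(w_\alpha)-U(w_\beta)$ and $k=K(w_\beta)-K(w_\alpha)$. Testing each minimiser against the other in (5) gives

$$D(w_\alpha\|w_\beta)\le\beta u-k,\qquad D(w_\beta\|w_\alpha)\le k-\alpha u.$$

Their sum is (6), which proves (ii). It shows that $u\ge0$, and the second inequality then gives $k\ge\alpha u\ge0$. This is (iii). The bound in (iv) follows from (6) with $\alpha=0$, since $U(w_\beta)\ge U_{\min}$. The limit in (iv) then follows from (1).

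For (v), Lemma 2.1 with $f=0$ and $\mathcal C=\arg\min_{\mathcal W}U$ gives existence and uniqueness of $w^\circ$. Taking $x=w^\circ$ in (5) yields

$$\beta\bigl(U(w_\beta)-U_{\min}\bigr)+K(w_\beta)\le K(w^\circ).$$

Both terms on the left are nonnegative, so both bounds follow. By continuity, any cluster point $\bar w$ as $\beta\to\infty$ satisfies $U(\bar w)=U_{\min}$ and $K(\bar w)\le K(w^\circ)$, and so equals $w^\circ$. Since $\mathcal W$ is compact, $w_\beta\to w^\circ$. ∎

Part (i) contains Theorem 4.2 of [13], parts (iii)–(v) contain its Theorem 4.3, and part (ii) contains its Theorem 4.4. Its Propositions 4.5 and 4.7 follow at once.

**Corollary 4.3 (Symmetry and static optimality).**

**(a)** *A permutation of coordinates that preserves $U$, $\mathcal W$ and $q$ fixes every $w_\beta$.*

**(b)** *If $q_{\mathcal W}$ minimises $U$ on $\mathcal W$, then $w_\beta=q_{\mathcal W}$ for all $\beta$.*

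**(c)** *If $q\in\mathcal W$ and $w_\beta=q$ for some $\beta>0$, then $q$ minimises $U$ on $\mathcal W$.*

*Proof.* (a) The permutation preserves $\Phi_\beta$, whose minimiser is unique. (b) The bound in Theorem 4.2(iv) is zero. (c) Inequality (5) reads $K(x)\le\beta(U(x)-U(q))+K(x)$. ∎

**Remark 4.4 (Sharpness).** Suppose that $\mathcal W=\Delta$ and $U(w)=\langle g,w\rangle$. Then $w_{\beta,e}\propto q_e\exp(-\beta g_e)$. The left side of (6) is

$$\langle w_\alpha-w_\beta,\ \log w_\alpha-\log w_\beta\rangle=(\beta-\alpha)\langle g,\ w_\alpha-w_\beta\rangle,$$

so (6) holds with equality.

## 5 Convergence of the Entropic Proximal-Gradient Method

Lemma 2.1 also replaces the positivity and three-point lemmas behind [13, Theorem 5.4]. The remaining argument is the standard one [3, 10].

Take $U=J_\tau$ and $\lambda\ge0$. Let $w^\star$ minimise $F=U+\lambda K$ on $\mathcal W$, with value $F^\star$. Starting from a positive $w^0\in\mathcal W$ and using steps $\eta_k>0$, the method takes $w^{k+1}$ to be the minimiser on $\mathcal W$ of

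$$Q_k(x)=U(w^k)+\langle\nabla U(w^k),x-w^k\rangle+\lambda K(x)+\eta_k^{-1}D(x\|w^k).$$

A step is *accepted* if $F(w^{k+1})\le Q_k(w^{k+1})$. Appendix A shows that every step $\eta_k\le1/L$ is accepted, with $L$ the constant of [13]. Backtracking first tries $\eta_{\rm init}$, later tries twice the previous step, and halves on rejection. It therefore keeps $\eta_k\ge\eta_{\min}:=\min\{\eta_{\rm init},1/(2L)\}$.

**Theorem 5.1 (Descent and linear convergence).** *Put $\delta_k=D(w^\star\|w^k)$ and $c_k=\lambda+\eta_k^{-1}$. If all steps are accepted, the following hold.*

**(a)** $F(w^{k+1})\le F(w^k)-c_kD(w^k\|w^{k+1})$.

**(b)** $F(w^{k+1})-F^\star\le\eta_k^{-1}\delta_k-c_k\delta_{k+1}$, *and* $\delta_{k+1}\le\delta_k/(1+\eta_k\lambda)$.

**(c)** *If all $\eta_i\ge\eta_{\min}$, then*

$$\delta_k\le\frac{\delta_0}{\prod_{i<k}(1+\eta_i\lambda)}\le\frac{\delta_0}{(1+\eta_{\min}\lambda)^k},\qquad F(w^{k+1})-F^\star\le\frac{\delta_0}{\eta_{\min}(1+\eta_{\min}\lambda)^k}.$$

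**(d)** *If $\lambda=0$ and $\eta_k\equiv\eta$, then $F(w^n)-F^\star\le\delta_0/(n\eta)$ for $n\ge1$.*

*If $w^0$ is uniform, then $\delta_0\le\log|E|$.*

*Proof.* If $w^k$ is positive, then $Q_k/c_k-K$ is affine, so Lemma 2.1 applies to $Q_k/c_k$. By induction, all iterates are well defined and positive. Acceptance and (2) give the first inequality below, and convexity of $U$ gives the second:

$$F(w^{k+1})+c_kD(x\|w^{k+1})\le Q_k(x)\le F(x)+\eta_k^{-1}D(x\|w^k)\qquad(x\in\mathcal W).$$

The choice $x=w^k$ gives (a). The choice $x=w^\star$ gives (b), using $F(w^{k+1})\ge F^\star$ for the contraction. Iterating (b) gives (c). For (d), sum (b) over $k<n$ and use the monotonicity in (a). The last claim holds because $\sum_e w_e^\star\log w_e^\star\le0$. ∎

## 6 Discussion

**What the comparison removes.** The table lists the ingredients of the original proof and their replacements.

| Conclusion | Argument in [13] | Argument here |
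|---|---|---|
| Positivity | Separate infinite-slope lemma | The right side of (2) is finite |
| Growth inequality | Three-point identity, gradient inequality and optimality condition | The chain (4) |
| Pythagorean inequality | Separate theorem with its own optimality condition | The case $\beta=0$ |
| Uniqueness of $q_{\mathcal W}$ and $w^\circ$ | Strict convexity | Inequality (2) again |
| Monotonicity, high-temperature bound, gain | Three comparisons | One pair of inequalities |
| High-temperature limit | Pinsker's inequality | $\log u\le u-1$ |
| Static optimality | Further optimality conditions | Part (iv) and a cancellation in (5) |

The final cluster-point step in Theorem 4.2(v) is the same as in [13]. Since no gradient of the cost appears, the principle holds verbatim for the true iteration time $J$. Smoothing is needed only for the algorithm.

**Limitations.**

- *Novelty.* Inequality (2) is known, and [2] places it in a much more general setting. Our claim concerns the economy of the proof.
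- *Scope.* The results of [13] on regret, change detection, inexact steps and fairness are separate statements, and we offer no new proofs of them.
- *Integrality.* Like the original theorem, ours allows fractional numbers of circuits.

## 7 Conclusion

The temperature principle follows from convexity on a segment. Touching the objective at an intermediate point, and only then moving that point to the minimiser, avoids any analysis of the boundary of the simplex. Treating the static wiring as the optimum at $\beta=0$ then reduces the quantitative bounds to substitutions in one inequality.

## A Deferred Proof of the Step-Size Bound

This is the computation of [13, Appendix A], restricted to a line. It is used only in Section 5.

Put $\bar d_s=\max_e d_{s,e}$, $G_s=B\bar d_s/b_0^2$ and $M_s=2B^2\bar d_s/b_0^3+G_s^2/\tau_s$. Let $G_H$ and $M_H$ be the largest sums of the $G_s$ and of the $M_s$, respectively, over the communication nodes of a path. Set $L=M_H+G_H^2/\tau$.

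Parametrise a segment of $\Delta$ at unit $\ell_1$ speed. Say that a function $\varphi$ on it has *type* $(G,M)$ if $|\varphi'|\le G$ and $\varphi''\le M$. For $\varphi=\mathrm{LSE}_\tau(\varphi_i)_i$, with probability weights $\sigma_i\propto e^{\varphi_i/\tau}$,

$$\varphi'=\sum_i\sigma_i\varphi_i',\qquad \varphi''=\sum_i\sigma_i\varphi_i''+\frac1\tau\Bigl(\sum_i\sigma_i(\varphi_i')^2-(\varphi')^2\Bigr).$$

Thus $\mathrm{LSE}_\tau$ turns functions of type $(G,M)$ into one of type $(G,M+G^2/\tau)$.

The transfer times of phase $s$ have type $(G_s,\,2B^2\bar d_s/b_0^3)$. Hence the smoothed phase has type $(G_s,M_s)$, every path has type $(G_H,M_H)$, and $U$ has type $(G_H,L)$. Taylor's theorem and Pinsker's inequality $\frac12\|y-x\|_1^2\le D(y\|x)$ [6] now give

$$U(y)\le U(x)+\langle\nabla U(x),y-x\rangle+L\,D(y\|x)\qquad(x,y\in\Delta).$$

Every step $\eta_k\le1/L$ is therefore accepted. ∎
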